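# AdaBelief and Its Stabilizer: Sharp Convergence Rates in Convex and Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBelief divides the momentum by the running size of its prediction errors, so only a stabilizer $c$ keeps its steps bounded. The existing rates grow polynomially in $1/c$. We determine the true dependence on $c$, with constant momentum, in three settings.

For adversarial convex losses we find the worst-case regret up to constants. It is $\Theta(\min\{\sqrt{T/c},T^{3/4}\})$ for the usual learning rate and $\Theta(\min\{c^{-1/4}\sqrt T,T^{2/3}\})$ for the best one. For stochastic convex optimization we prove a bound that involves only the centered second moment, with no $1/c$ and no bound on the gradients. It yields a guarantee that Adam cannot match at any constant learning rate. For smooth non-convex optimization with finite variance, the tuned rate is $\widetilde\Theta(1/(T\sqrt c)+1/\sqrt T)$ for $T^{-2}\le c\le1$. A suitable $c$ gives the minimax rate with no logarithmic or dimension factor.

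## 1 Introduction

Adam [2] normalizes the momentum $m_t$ by an exponential moving average (EMA) of $g_t^2$. AdaBelief, introduced by Zhuang et al. [1], uses the EMA $s_t$ of $(g_t-m_t)^2$. Its step can therefore be long when the gradient is large but predictable. The bound on the step that underlies the sharp analyses of Adam [14, 15] is then unavailable.

Zhuang et al. assume bounded gradients and a nondecreasing sequence $s_t\ge c$. For convex losses they prove regret $O(\sqrt{T\log T/c})$ when the momentum parameter decays to zero. For constant momentum their bound is of order $T^{3/2}$. Their non-convex bound is $O(\sqrt{\log T/(cT)})$ after tuning the learning rate. Later analyses that cover AdaBelief [7, 8] remove the logarithm but keep bounded gradients and powers of $1/c$. Since $c$ is meant to be tiny, we ask which of these factors are real. Our contributions are:

- **Online convex optimization.** We prove a regret bound that stays sublinear as $c\to0$. A matching lower bound holds for every $c$ and every polynomial learning rate schedule (Theorems 2.1 and 2.2).
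- **Stochastic convex optimization.** Of the three terms in the bound of [1], only the centered term $\sqrt T\sum_i\sqrt{s_{T,i}}$ is needed (Theorem 2.3). One tuning then adapts to Hölder smoothness and heavy-tailed noise under constraints.
- **Non-convex optimization.** We remove bounded gradients and the monotonicity of $s_t$. We show that $c\approx1/T$ is necessary and sufficient for the rate $\widetilde O(1/\sqrt T)$ (Theorems 2.4 and 2.5).

## 2 Methods

### 2.1 Details of the optimizer

**Notations.** Vector operations are element-wise, and $\|x\|_h^2=\sum_ih_ix_i^2$.

- $\mathcal F\subseteq\mathbb R^d$ is closed and convex, and $\Pi_{\mathcal F,h}$ is the projection onto it in $\|\cdot\|_h$.
- $\beta=\beta_1\in(0,1)$ and $\beta_2\in[0,1)$ are constant in $t$. We write $\kappa=1-\beta_1$ and $\gamma=1-\beta_2$.
- The learning rates $\alpha_t>0$ are nonincreasing, and $\Sigma_n=\sum_{t\le n}\alpha_t$.
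- In stochastic problems, $\mathbb E_{t-1}$ conditions on the history before $g_t$. We put $\bar g_t=\mathbb E_{t-1}g_t$ and $\zeta_t=g_t-\bar g_t$.
- The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\beta_1$, unless stated otherwise.

**Algorithm 1 (AdaBelief).** Fix $\theta_1\in\mathcal F$, $m_0=0$ and $s_0=c>0$. For $t\ge1$, observe $g_t$ at $\theta_t$ and set

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
s_t&=\beta_2s_{t-1}+(1-\beta_2)\big((g_t-m_t)^2+c\big),\\
s_t&\leftarrow\max(s_t,s_{t-1})\quad\text{if the max option is on},\\
\theta_{t+1}&=\Pi_{\mathcal F,\sqrt{s_t}}\big(\theta_t-\alpha_tm_t/\sqrt{s_t}\big).
\end{aligned}
$$

As in the analysis of [1], bias correction is omitted and the stabilizer is part of $s_t$. The increment $\epsilon$ of [1] equals $(1-\beta_2)c$.

**Standing assumption.** At horizon $T$, either the max option is on or $\beta_2\ge T/(T+1)$. The first case is the one analyzed in [1]. The second needs no maximum.

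### 2.2 Intuitive explanation

The identity $m_t-m_{t-1}=(\kappa/\beta)(g_t-m_t)$ shows that $s_t$ measures how fast the momentum changes. An adversary can swing the gradient slowly, which keeps $s_t$ small while $m_t$ becomes large. A fixed convex objective prevents this, because a long step must either lower the objective or produce a prediction error. A non-convex objective can again defeat the method, since a long step may cross a hill and land where the gradient looks the same.

### 2.3 Convergence analysis in convex and non-convex optimization

All proofs are in the appendix. In the convex results, $\mathcal F$ has finite $\ell_\infty$-diameter $D$.

**Theorem 2.1 (Convergence in online convex optimization).** *Let $f_t$ be convex, with $g_t\in\partial f_t(\theta_t)$ and $\|g_t\|_\infty\le G$. For every $u\in\mathcal F$,*

$$
\sum_{t=1}^T[f_t(\theta_t)-f_t(u)]\le\frac{D^2}{\kappa\alpha_T}\sum_{i=1}^d\sqrt{s_{T,i}}+\frac1\kappa\min\left\{\frac1{\sqrt c}\sum_{t=1}^T\alpha_t\|g_t\|^2,\ \ 4dG\sqrt{\frac{\kappa D(T+1/\gamma)\Sigma_T}{\beta}}\right\}.
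$$

The first entry of the minimum comes from the technique of [4]. Up to a constant, it recovers Theorem 2.1 of [1] without its third term. The second entry is new and does not depend on $c$. Both are needed, as the next result shows.

**Theorem 2.2 (Exact worst-case regret).** *Let $\mathcal F=[-1,1]^d$, $\theta_1=0$, $G=1$ and $\gamma\ge1/(T+1)$. Let $\alpha_t=\alpha t^{-q}$ with $q\in[0,1)$. For all $\alpha,c>0$, the worst-case regret satisfies*

$$
\mathcal R_T\asymp d\,\min\left\{T,\ \frac{1+\sqrt c}{\alpha_T}+\frac{T\alpha_T}{\sqrt c+\sqrt{\alpha_T}}\right\},
$$

*with constants depending only on $\beta_1$ and $q$. Linear losses attain the lower bound.*

In particular, for $c\le1$,

$$
\mathcal R_T\asymp d\min\{\sqrt{T/c},\,T^{3/4}\}\ \text{ if }\alpha_t=t^{-1/2},\qquad
\inf_\alpha\mathcal R_T\asymp d\min\{c^{-1/4}\sqrt T,\,T^{2/3}\}.
$$

Thus the minimax order $\sqrt T$ requires a stabilizer comparable to $G^2$. Zhuang et al. suggest that centering should make the regret depend on the variance of the gradients. This is true when the objective is fixed.

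**Theorem 2.3 (Convergence in stochastic convex optimization).** *Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimum $f^*$ over $\mathcal F$. Assume only that $g_t$ is integrable and $\bar g_t\in\partial f(\theta_t)$. Then*

$$
\mathbb E\sum_{t=1}^T[f(\theta_t)-f^*]\le K\sum_{i=1}^d\mathbb E\sqrt{s_{T+1,i}},\qquad
K=\frac4\kappa\left(\frac{D^2}{\alpha_{T+1}}+\frac{\alpha_1/\gamma+\Sigma_{T+1}}{\beta^2}\right).
$$

In the setting of [1], with $\alpha_t=\alpha/\sqrt t$, fixed $\beta_2$ and the max option, $K=O(\sqrt T)$ uniformly in $c$. Theorem 2.2 shows that no such bound holds for adversarial losses.

**Corollary 2.3.1.** *Take $\alpha_t=D/\sqrt{T+1}$ and $\beta_2=T/(T+1)$. Suppose that $\mathbb E|\zeta_{t,i}|^p\le\sigma_i^p$ for some $p\in[1,2]$. Suppose also that, for some $\nu\in[0,1]$ and positive weights $\omega_i$ summing to one,*

$$
f(y)\le f(x)+\langle v,y-x\rangle+L\|y-x\|_\omega^{1+\nu}\qquad(x\in\mathcal F,\ v\in\partial f(x),\ y\in\mathbb R^d).
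$$

*Then*

$$
\mathbb E\sum_{t=1}^T[f(\theta_t)-f^*]\lesssim D\|\bar g_1\|_1+LD^{1+\nu}T^{(1-\nu)/2}+DT^{1/p}\sum_i\sigma_i+dD\sqrt{cT}.
$$

The algorithm does not know $L,\nu,\omega,p$ or $\sigma_i$, and the gradient need not vanish at the constrained minimizer.

For non-convex problems we take $\mathcal F=\mathbb R^d$, $\alpha_t=\alpha$ and $\beta_2=T/(T+1)$, with or without the max option. We measure

$$
\mathcal E_T=\Big(\mathbb E\Big[\Big(\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2\Big)^{1/2}\Big]\Big)^2.
$$

**Theorem 2.4 (Convergence for non-convex stochastic optimization).** *Assume that:*

- *$\nabla f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$;*
- *$\bar g_t=\nabla f(\theta_t)$ and $\mathbb E_{t-1}\|\zeta_t\|^2\le\sigma^2$.*

*There is $\rho_0\in(0,1]$, depending only on $\beta_1$, such that $L\alpha\le\rho_0\sqrt c$ implies*

$$
\mathcal E_T\lesssim\frac{\Phi}{\alpha T}\Big(\sqrt c+\sigma+\sqrt{L\Phi/T}\Big),\qquad
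\Phi=\Delta+L\alpha^2Td\log\Big(1+\frac{\sigma^2}{dc}\Big)+\frac{d_c\,\alpha\sigma^2}{\sqrt c}.
$$

*Here $d_c=1$ if $c\ge\sigma^2$, and $d_c=d$ otherwise. If also $\|g_t\|\le H$, as in [1], then $\frac1T\sum_t\mathbb E\|\nabla f(\theta_t)\|^2\lesssim\Phi(\sqrt c+H)/(\alpha T)$.*

**Corollary 2.4.1.** *If $T\ge\sigma^2/(L\Delta)$, $c=\sigma^2+L\Delta/T$ and $\alpha=\rho_0\sqrt{\Delta/(LT)}$, then*

$$
\mathcal E_T\lesssim\sigma\sqrt{L\Delta/T}+L\Delta/T.
$$

Indeed, these choices give $\Phi\lesssim\Delta$. The leading term is optimal: in sufficiently high dimension, every first-order method needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ samples to reach $\mathbb E\|\nabla f\|\le\varepsilon$ for small $\varepsilon$ [16]. The next theorem shows how far $c$ can be lowered.

**Theorem 2.5 (Dependence on the stabilizer).** *Let $c\le1$. Put $\mathcal E_T^*=\inf_\alpha\sup\mathcal E_T$, where the supremum is over problems satisfying the two assumptions of Theorem 2.4 with $L=\Delta=\sigma=1$. With constants depending only on $\beta_1$ and $d$,*

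$$
\min\left\{1,\ \frac1{T\sqrt c}+\frac1{\sqrt T}\right\}\lesssim\mathcal E_T^*\lesssim\frac1{T\sqrt c}+\sqrt{\frac{\log(2/c)}T}.
$$

The bounds match up to constants for $T^{-2}\le c\le1/(T\log T)$, and up to $\sqrt{\log(2/c)}$ for larger $c$. For $c\le T^{-2}$, no learning rate guarantees convergence. The lower bound concerns the average $\mathcal E_T$, not the best iterate.

## 3 Comparison with Adam

Here Adam means Algorithm 1 with $g_t^2$ in place of $(g_t-m_t)^2$. Take $\mathcal F=\{(x,-x):|x|\le1\}$, $\theta_1=0$ and exact subgradients, with $\operatorname{sign}0=1$. Consider

$$
f_\mu(x,y)=(1+\mu)x+y\quad(0<\mu\le1),\qquad f_{\rm abs}(x,y)=|x|.
$$

By Corollary 2.3.1 with $c=1/T$, a single tuning of AdaBelief has regret $O(1)$ on every $f_\mu$ and $O(\sqrt T)$ on $f_{\rm abs}$.

**Proposition 3.1.** *Let $T\ge3$, $c\le1$ and $\beta_2\le T/(T+1)$. For every constant learning rate $\alpha$, Adam has regret $\gtrsim\min\{T,1/\alpha\}$ on some $f_\mu$ and regret $\gtrsim T\min\{1,\alpha\}$ on $f_{\rm abs}$. This holds with or without the max option.*

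So whenever Adam has regret $O(\sqrt T)$ on $f_{\rm abs}$, it has regret $\Omega(\sqrt T)$ on a linear problem where AdaBelief has bounded regret.

## 4 Related works

The max option and the standard regret argument come from AMSGrad [3]. Alacaoglu et al. [4] showed how to allow constant momentum, and we use their rearrangement. FastAdaBelief [6] modifies the method for strongly convex losses. Ibragimov and Jentzen [10] study bounded trajectories with exact gradients.

The non-convex frameworks [7, 8] take $\beta_1$ close to one and require two-sided bounds on the preconditioner. Such bounds are also used for the asynchronous variant ACProp [5]. For the centered method MVN-Grad, Patitucci and Mokhtari [9] obtain order $1/\sqrt{cT}$ in our notation, with bounded gradients and $\beta_2=1-1/T$. For Adam itself, rates without powers of $1/c$ are known [14, 15]. Our predictable surrogate for the denominator follows [13, 14].

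The closest work to Theorem 2.3 concerns momentum-free methods that accumulate differences of consecutive gradients. Rodomanov et al. [11] prove adaptation to Hölder smoothness. Bojović et al. [12] give a block-wise version and a composite counterexample for AdaGrad, whose mechanism also drives Proposition 3.1. Theorem 2.3 handles momentum and exponential averaging.

Optimistic methods [19] obtain adversarial regret bounds in terms of prediction errors, but they use a different update. The treatment of heavy tails in Corollary 2.3.1 follows Liu [17]. Interpolating a prescribed trajectory, as in Appendix F, is a device used in [18].

## 5 Conclusion

The stabilizer that AdaBelief needs depends on the problem. It is of order $G^2$ against an adversary, about $1/T$ for smooth non-convex objectives, and arbitrarily small for a fixed convex objective. We have not treated bias correction or optimized the dependence on $\beta_1$. Our non-convex tuning uses the horizon, and the logarithmic gap in Theorem 2.5 remains open.

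## References

1. J. Zhuang et al. AdaBelief optimizer: adapting stepsizes by the belief in observed gradients. NeurIPS 2020.
2. D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR 2015.
3. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.
4. A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML 2020.
5. J. Zhuang et al. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS 2021.
6. Y. Zhou et al. FastAdaBelief. arXiv:2104.13790.
7. Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. Unified convergence analysis for adaptive optimization with moving average estimator. arXiv:2104.14840.
8. Y. Jiang, J. Liu, D. Xu, D. Mandic. UAdam. arXiv:2305.05675.
9. F. Patitucci, A. Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204.
10. S. Ibragimov, A. Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233.
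11. A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization. arXiv:2406.06398.
12. M. Bojović, S. Salzo, M. Pontil. AdaGrad-Diff. arXiv:2602.13112.
13. R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. ICML 2019.
14. A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR 2022.
15. B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. NeurIPS 2023.
16. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
17. Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025.
18. C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim., 2010.
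19. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT 2013.

# Appendix

## A. Basic estimates

Put

$$
e_t=g_t-m_{t-1},\qquad r_t=g_t-m_t=\beta e_t,\qquad h_t=\sqrt{s_t}/\alpha_t,\qquad \delta_t=\theta_t-\theta_{t+1},
$$

with $h_0=0$. Let $\pi_t=1$ if the max option is on, and $\pi_t=\beta_2^{-t/2}$ otherwise. Since $(1+1/T)^{T+1}\le4$, we have $1\le\pi_t\le2$ for $t\le T+1$.

**Lemma A.1.** *In each coordinate, for $n\le T+1$:*

(a) *$\pi_t\sqrt{s_t}$ is nondecreasing. Hence $s_j\le4s_n$ and $h_j\le2h_n$ for $j\le n$.*

(b) $\sum_{t=1}^n(h_t-h_{t-1})_+\le2h_n$.

(c) $\sum_{t=1}^nr_t^2/h_t\le4(\alpha_1/\gamma+\Sigma_n)\sqrt{s_n}$.

(d) $\sum_{t=1}^nr_t^2\le(n+1/\gamma)\max_{1\le t\le n}s_t$.

(e) $c+\gamma\sum_{t=1}^n\beta_2^{n-t}r_t^2\le s_n\le c+\min\{\gamma\sum_{t=1}^nr_t^2,\ \max_{t\le n}r_t^2\}$.

*Proof.* Parts (a) and (e) follow from the recursion. For (b), use $(h_t-h_{t-1})_+\le\pi_th_t-\pi_{t-1}h_{t-1}$ and telescope. Summing $\gamma r_t^2\le s_t-\beta_2s_{t-1}$ gives (d). The same inequality gives

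$$
\frac{\gamma r_t^2}{\sqrt{s_t}}\le2\big(\sqrt{s_t}-\sqrt{\beta_2s_{t-1}}\big)\le2\big(\sqrt{s_t}-\sqrt{s_{t-1}}\big)+2\gamma\sqrt{s_{t-1}}.
$$

Multiply by $\alpha_t/\gamma$, sum by parts, and use (a) to obtain (c). ∎

Next, write $g_t=\bar g_t+\zeta_t$ with $\bar g_0=0$. Unrolling the momentum gives

$$
m_t=\bar g_t-b_t+\kappa\sum_{k<t}\beta^k\zeta_{t-k},\qquad b_t=\sum_{k<t}\beta^{k+1}(\bar g_{t-k}-\bar g_{t-k-1}).\tag{1}
$$

Let $|x|_n=(\sum_{t=1}^nx_t^2)^{1/2}$ and $\dot g_t=\bar g_t-\bar g_{t-1}$. Young's convolution inequality yields, in each coordinate,

$$
|b|_n\le|\dot g|_n/\kappa,\qquad|r|_n\le|\dot g|_n/\kappa+2|\zeta|_n.\tag{2}
$$

## B. Convergence in online convex optimization (Theorem 2.1)

The optimality condition for the projection gives, for $u\in\mathcal F$,

$$
\langle m_t,\theta_{t+1}-u\rangle\le\tfrac12\big(\|\theta_t-u\|_{h_t}^2-\|\theta_{t+1}-u\|_{h_t}^2-\|\delta_t\|_{h_t}^2\big).\tag{3}
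$$

Equality holds when the projection is inactive. Taking $u=\theta_t$ and then applying Cauchy–Schwarz,

$$
\|\delta_t\|_{h_t}^2\le\langle m_t,\delta_t\rangle\le\|m_t\|_{1/h_t}^2.\tag{4}
$$

Put $W=\sum_{t=1}^T\langle m_t,\delta_t\rangle$. Substituting $g_t=(m_t-\beta m_{t-1})/\kappa$, as in [4], gives

$$
\sum_{t=1}^T\langle g_t,\theta_t-u\rangle=\sum_{t=1}^T\langle m_t,\theta_{t+1}-u\rangle+\frac\beta\kappa\langle m_T,\theta_{T+1}-u\rangle+\frac W\kappa.\tag{5}
$$

By (3) and Lemma A.1(b), the first term on the right is at most $D^2\|h_T\|_1$. By (3), the second is at most $\beta D^2\|h_T\|_1/(2\kappa)$. Hence

$$
\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\le\big(D^2\|h_T\|_1+W\big)/\kappa.\tag{6}
$$

By convexity, it remains to bound $W$ in two ways.

First, Jensen's inequality gives $m_t^2\le\kappa\sum_{j\le t}\beta^{t-j}g_j^2$. With (4) and the monotonicity of $\alpha_t$, this yields $W\le c^{-1/2}\sum_t\alpha_t\|g_t\|^2$.

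Second, fix $\lambda>0$ and a coordinate. Let $\tau\in\{0,\dots,T\}$ be maximal such that $s_t\le\lambda^2$ for all $1\le t\le\tau$. Summation by parts and Lemma A.1(d) give

$$
\sum_{t\le\tau}m_t\delta_t=\frac\kappa\beta\sum_{t\le\tau}r_t(\theta_t-\theta_{\tau+1})\le\frac{\kappa D}\beta(T+1/\gamma)\lambda.
$$

For $t>\tau$, Lemma A.1(a) gives $\sqrt{s_t}\ge\lambda/2$, so $m_t\delta_t\le\alpha_tG^2/\lambda+h_t\delta_t^2/2$. Sum over times and coordinates and use (4):

$$
W\le d\Big(\frac{\kappa D}\beta(T+1/\gamma)\lambda+\frac{G^2\Sigma_T}\lambda\Big)+\frac W2.
$$

Minimizing over $\lambda$ completes the proof. ∎

## C. Exact worst-case regret (Theorem 2.2)

Write $a=\alpha_T$. The upper bound follows from Theorem 2.1 and the trivial bound $2dT$, because $s_{T,i}\le c+4$, $\Sigma_T\le Ta/(1-q)$ and $1/\gamma\le T+1$.

For the lower bound use losses $f_t(\theta)=\langle g_t,\theta\rangle$. The coordinates decouple, so take $d=1$. One unit gradient followed by zeros gives $\mathcal R_T\ge1$, so assume $T\ge16$.

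**Pulses.** A pulse of width $k$ and slope $\lambda\le1/k$ starts at a time $t$ with $m_{t-1}=0$. Let $\varsigma=\operatorname{sign}\theta_t$. Choose the gradients so that $e=\varsigma\lambda$ for $k$ steps and then $e=-\varsigma\lambda$ for $k$ steps. The momentum runs through $\varsigma\kappa\lambda(1,\dots,k,k-1,\dots,0)$. Over the pulse,

$$
|g|\le\lambda k\le1,\qquad\sum|m|=\kappa\lambda k^2,\qquad\sum m^2\ge\tfrac23\kappa^2\lambda^2k^3.
$$

A pulse of width one has gradients $\varsigma\lambda$ and $-\varsigma\beta\lambda$. Its total loss is

$$
\lambda(\kappa|\theta_t|+\beta|\delta_t|)\ge\lambda\beta\min\{1,\kappa\lambda/h_t\}\ge0.\tag{7}
$$

While pulses of a common slope $\lambda$ are played consecutively from time one, $s_t=c+(1-\beta_2^t)\beta^2\lambda^2$. Thus $h_t$ is nondecreasing. For $t\ge T/2$ we have $1-\beta_2^t\ge1-e^{-1/4}>1/5$ and $\alpha_t\le2a$. With $w=\sqrt{c+\beta^2\lambda^2}$, it follows that

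$$
h_t\le w/a\quad(t\le T),\qquad h_t\ge w/(5a)\quad(T/2\le t\le T).\tag{8}
$$

A *warm-up* consists of width-one pulses during the first $n_0=2\lceil T/4\rceil$ steps. Its loss is nonnegative by (7), and it leaves $n=T-n_0\ge T/4$ steps.

**Step 1: slow movement.** Play a warm-up with $\lambda=1$, and let $M$ be the sum of its gradients. Then play the constant gradient $\pm\mu$, where $\mu=\min\{1,w/(20an)\}$. By (8) and Lemma A.1(a), the iterate subsequently moves at most $10a\mu n/w\le1/2$. The regret against $u=\mp1$ is therefore at least

$$
\pm M+\mu n\big(\tfrac12\pm\theta_{n_0+1}\big).
$$

Averaging over the two signs gives $\mathcal R_T\ge\mu n/2\gtrsim\min\{T,(1+\sqrt c)/a\}$.

If $(1+\sqrt c)/a\ge T$, we are done. Otherwise $1/a<T$ and $\mathcal R_T\gtrsim(1+\sqrt c)/a$. It remains to show

$$
\mathcal R_T\gtrsim\min\{T,\ Ta/(\sqrt c+\sqrt a)\}.\tag{9}
$$

**Step 2: $a>\beta/5$.** Play $\lfloor T/2\rfloor$ pulses of width and slope one, and then zeros. By (7) and (8), the regret against $0$ is $\gtrsim T\min\{1,a/(1+\sqrt c)\}$. This implies (9), since $\sqrt a\gtrsim1$.

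**Step 3: $a\le\beta/5$.** Put $k=\lfloor\sqrt{\beta/(5a)}\rfloor$ and $\lambda=1/k$. Then $1\le k\le\sqrt{T/5}\le T/8$. After a warm-up of slope $\lambda$, play $\lfloor n/(2k)\rfloor\ge T/(16k)$ pulses of width $k$, and then zeros.

By (8), each wide pulse moves the iterate by at most $5a\kappa k/w\le5ak^2/\beta\le1$. The motion is monotone and directed away from the nearer endpoint, so the projection stays inactive. Apply (5), and (3) with equality, to the stretch of wide pulses with $u=0$. The momentum vanishes at both ends, so the loss on this stretch is

$$
\sum\frac{h_t}2(\theta_t^2-\theta_{t+1}^2)+\Big(\frac1\kappa-\frac12\Big)\sum\frac{m_t^2}{h_t}\ge-\frac w{2a}+\frac{\kappa^2aT}{48w}.
$$

Step 1 gives $w/a\lesssim\mathcal R_T$, so $aT/w\lesssim\mathcal R_T$. Since $w\lesssim\sqrt c+\sqrt a$, this proves (9). ∎

## D. Stochastic convex optimization (Theorem 2.3 and Proposition 3.1)

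**Proof of Theorem 2.3.** Let $\mathcal B_t=f(\theta_t)-f(\theta_{t+1})-\langle\bar g_{t+1},\delta_t\rangle\ge0$. We prove the stronger bound

$$
\mathbb E\sum_{t=1}^T[f(\theta_t)-f^*]+\frac2\kappa\,\mathbb E\sum_{t=1}^T\mathcal B_t\le K\sum_i\mathbb E\sqrt{s_{T+1,i}}.\tag{10}
$$

We have $m_t=g_{t+1}-e_{t+1}$, and $\delta_t$ is bounded and known before $g_{t+1}$. Therefore

$$
\mathbb EW+\mathbb E\sum_{t=1}^T\mathcal B_t=\mathbb E[f(\theta_1)-f(\theta_{T+1})]-\mathbb E\sum_{t=1}^T\langle e_{t+1},\delta_t\rangle.
$$

Convexity gives $f(\theta_1)-f(\theta_{T+1})\le D\|\bar g_1\|_1\le D\,\mathbb E\|e_1\|_1$. In each coordinate,

$$
D|e_1|\le\frac{e_1^2}{2h_1}+\frac{D^2h_1}2,\qquad
|e_{t+1}\delta_t|\le\frac{e_{t+1}^2}{2h_{t+1}}+\frac{h_t\delta_t^2}2+\frac{D^2}2(h_{t+1}-h_t)_+.
$$

By (4), the terms $h_t\delta_t^2/2$ sum to at most $W/2$. Absorb them and apply Lemma A.1(b, c):

$$
\mathbb EW+2\,\mathbb E\sum_{t=1}^T\mathcal B_t\le\Big(\frac{4(\alpha_1/\gamma+\Sigma_{T+1})}{\beta^2}+\frac{2D^2}{\alpha_{T+1}}\Big)\sum_i\mathbb E\sqrt{s_{T+1,i}}.
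$$

Now take expectations in (6), with $u$ a minimizer of $f$ over $\mathcal F$, and use $h_T\le2h_{T+1}$. This gives (10). ∎

**Proof of Corollary 2.3.1.** Here $R:=K/(\kappa\sqrt{T+1})\lesssim D$. Put $y_t=\|\bar g_{t+1}-\bar g_t\|_{1/\omega}$. By Lemma A.1(e), (2) and Cauchy–Schwarz,

$$
K\sum_i\sqrt{s_{T+1,i}}\le R\Big(\kappa d\sqrt{(T+1)c}+\|\bar g_1\|_1+|y|_T+2\kappa\sum_i|\zeta_{\cdot,i}|_{T+1}\Big).
$$

The $\ell_2$ norm is at most the $\ell_p$ norm, so $\mathbb E|\zeta_{\cdot,i}|_{T+1}\le(T+1)^{1/p}\sigma_i$.

The function $f-\langle\bar g_{t+1},\cdot\rangle$ is minimized at $\theta_{t+1}$. Apply the smoothness inequality to a steepest-descent step for this function from $\theta_t$, of any $\omega$-length $R_t\ge0$. This gives

$$
R_ty_t\le\mathcal B_t+LR_t^{1+\nu}.
$$

If $|y|_T>0$, choose $R_t=Ry_t/|y|_T$. Summing and applying Hölder's inequality,

$$
R|y|_T\le\sum_t\mathcal B_t+LR^{1+\nu}T^{(1-\nu)/2}.
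$$

The sum of the $\mathcal B_t$ is cancelled by the left side of (10). ∎

**Proof of Proposition 3.1.** Write $\theta_t=(x_t,-x_t)$, and let $h_t$ be Adam's denominator divided by $\alpha$. The update subtracts $(m_{t,1}-m_{t,2})/(h_{t,1}+h_{t,2})$ from $x_t$ and clips the result to $[-1,1]$.

On $f_\mu$, the numerator lies in $[0,\mu]$. Also $\alpha^2h_{t,i}^2\ge1-\beta_2^t\ge t/(4T)$. The total movement is thus at most $2\mu\alpha T$. For $\mu=\min\{1,1/(4\alpha T)\}$, the regret is at least $\mu T/2$.

On $f_{\rm abs}$, the denominator is at most $3/\alpha$, $m_{t,2}=0$, and $|m_{t,1}-\beta m_{t-1,1}|=\kappa$. So one of any two consecutive steps has length at least $\kappa\alpha/6$ before clipping. Among any three consecutive iterates, one then has $|x_t|\ge\min\{1,\kappa\alpha/12\}$. ∎

## E. Non-convex stochastic optimization (Theorem 2.4)

Put $\eta_t=\alpha/(\pi_t\sqrt{s_t})$. This sequence is nonincreasing and starts at the scalar $\eta_0=\alpha/\sqrt c$. Let $\rho=L\eta_0\le1$, $u_t=\eta_tm_t$ and $z_t=\gamma r_t^2/s_t$, so that $\delta_t=\pi_tu_t$. With sums over $1\le t\le T$, define

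$$
\begin{aligned}
A&=\mathbb E\sum\|\bar g_t\|_{\eta_t}^2,&X&=\mathbb E\sum\|u_t\|^2,&Y&=\mathbb E\sum\|\eta_te_t\|^2,\\
V&=\mathbb E\sum\|\dot g_t\|^2,&N&=\mathbb E\sum\|\eta_t\zeta_t\|^2,&Q&=\mathbb E\sum\|z_t\|_1.
\end{aligned}
$$

Also put $Z=\sigma^2\eta_0\min\{d,4Q\}$ and $P=\Delta+LY+Z$. All these quantities are finite, because $\eta_t\le\eta_0$, $\nabla f$ is Lipschitz and the noise has finite variance.

**Step 1: a predictable denominator.** For $j\le t$, let $\tilde s_{t|j}$ be obtained from $s_{j-1}$ by running the recursion with $r_j=\dots=r_t=0$. It is known before $g_j$, and

$$
\tilde s_{t|j}\le s_t\le\tilde s_{t|j}+\gamma\sum_{l=j}^tr_l^2.
$$

Put $\tilde\eta_{t|j}=\alpha/(\pi_t\sqrt{\tilde s_{t|j}})\in[\eta_t,\eta_{j-1}]$ and $\varepsilon_{t|j}=\tilde\eta_{t|j}-\eta_t$. By Lemma A.1(a),

$$
0\le\varepsilon_{t|j}\le\eta_{j-1}-\eta_t,\qquad
\varepsilon_{t|j}\le\eta_0\big(1-\tilde s_{t|j}/s_t\big)\le4\eta_0\sum_{l=j}^tz_l.
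$$

Hence $\mathbb E\sum_{j\le T-k}\|\varepsilon_{j+k|j}\|_1\le(k+1)\eta_0\min\{d,4Q\}$ for every lag $k\ge0$. Note that $\varepsilon_{t|j}^2/\eta_{j-1}\le\varepsilon_{t|j}$ and $\mathbb E_{j-1}\zeta_{j,i}^2\le\sigma^2$. For vectors $v_j$ known before $g_j$, Cauchy–Schwarz therefore gives

$$
\mathbb E\sum_{j\le T-k}\|v_j\,\varepsilon_{j+k|j}\,\zeta_j\|_1\le\Big((k+1)Z\ \mathbb E\sum_{j\le T}\|v_j\|_{\eta_{j-1}}^2\Big)^{1/2}.\tag{11}
$$

**Step 2: the length of the steps.** From $m_t=m_{t-1}+\kappa e_t$ and $e_t=\bar g_t-m_{t-1}+\zeta_t$ we get

$$
m_t^2\le\beta m_{t-1}^2+\kappa\bar g_t^2+\kappa^2e_t^2+2\kappa m_{t-1}\zeta_t.
$$

Multiply by $\eta_t^2\le\eta_{t-1}^2$, sum, and take expectations. In the last term we may subtract $\tilde\eta_{t|t}^2$ from $\eta_t^2$, and the difference has size at most $2\eta_{t-1}\varepsilon_{t|t}$. Inequality (11) with $k=0$ and $v_t=u_{t-1}$ yields

$$
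X\le\eta_0A+\kappa Y+4\sqrt{\eta_0XZ},\qquad\text{so}\qquad X\le2\eta_0A+2Y+16\eta_0Z.
$$

Smoothness gives $V\le2L\Delta+4L^2X$. The identity $\zeta_t=e_t+m_{t-1}-\bar g_t$ gives $N\le3(Y+X+\eta_0A)$. Therefore

$$
LX+V/L+LN\lesssim\rho A+P.\tag{12}
$$

**Step 3: descent.** Let $F_t=f(\theta_t)-\inf f\ge0$. Divide the descent inequality by $\pi_t$ and use $\pi_t\le\pi_{t+1}$ and $\pi_t\le2$:

$$
F_{t+1}/\pi_{t+1}\le F_t/\pi_t-\langle\bar g_t,\eta_tm_t\rangle+L\|u_t\|^2.
$$

Sum over $t$ and substitute (1). By (2), the contribution of $b_t$ is at most $\sqrt{\eta_0AV}/\kappa$. For the noise at lag $k$,

$$
-\mathbb E\langle\bar g_{j+k},\eta_{j+k}\zeta_j\rangle
=-\mathbb E\langle\bar g_{j+k}-\bar g_j,\eta_{j+k}\zeta_j\rangle+\mathbb E\langle\bar g_j,\varepsilon_{j+k|j}\zeta_j\rangle.
$$

Summed over $j$, the first term is at most $k\sqrt{VN}$. For the second, apply (11) with $v_j=\bar g_j$ and use $\mathbb E\sum_j\|\bar g_j\|_{\eta_{j-1}}^2\le2A+2\eta_0V$. Since $\kappa\sum_k\beta^k(k+1)=1/\kappa$,

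$$
A\le\Delta+LX+\frac1\kappa\Big(\sqrt{\eta_0AV}+\sqrt{VN}+\sqrt{Z(2A+2\eta_0V)}\Big).
$$

By (12), the right side is $\lesssim\rho A+P+\sqrt{AP}$. For sufficiently small $\rho_0$ we conclude that

$$
A+V/L\lesssim P.\tag{13}
$$

**Step 4: bounding $P$.** Since $\beta_2^T\ge1/4$, Lemma A.1(e) gives $s_t\ge c+\frac\gamma4|r|_t^2$. Comparison with an integral yields $\sum_tz_t\le4\log(1+\gamma|r|_T^2/(4c))$ in each coordinate. Apply (2), the inequality $\log(1+x+y)\le\log(1+x)+y$, and Jensen's inequality:

$$
Q\le8\Lambda+\frac{2\gamma V}{\kappa^2c},\qquad\Lambda=d\log\Big(1+\frac{\sigma^2}{dc}\Big).
$$

As $Y\le\alpha^2Q/(\beta^2\gamma)$, we obtain $LY\lesssim L\alpha^2T\Lambda+\rho^2V/L$.

We always have $Z\le d\sigma^2\eta_0$. If $c\ge\sigma^2$, then $\Lambda\le1$ and $Z\lesssim\sigma^2\eta_0+\rho V/L$. In both cases (13) gives $P\lesssim\Phi+\rho P$. Decreasing $\rho_0$ once more, we obtain $A+V/L\lesssim\Phi$.

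**Step 5: removing the weights.** Put $\Xi^2=c+\gamma\sum_t\|r_t\|^2$. Lemma A.1(e) gives $\eta_{t,i}\ge\alpha/(2\Xi)$. By (2), $\mathbb E\Xi^2\lesssim c+\sigma^2+L\Phi/T$. Cauchy–Schwarz now gives $\mathcal E_T\le2A\,\mathbb E\Xi/(\alpha T)$, which is the first claim.

If $\|g_t\|\le H$, then $\eta_{t,i}\ge\alpha/(2\sqrt{c+4H^2})$, and the second claim follows. ∎

## F. Dependence on the stabilizer (Theorem 2.5)

For the upper bound, choose $\alpha=\rho_0\min\{\sqrt c,(T\log(2/c))^{-1/2}\}$ in Theorem 2.4. Then $\Phi\le1+2d$, and the bound follows.

For the lower bound we use one coordinate and start at $\theta_1=0$. We may assume $T\ge4$, since otherwise a shifted quadratic with unit initial gradient suffices.

**Lemma F.1.** *If $\alpha\ge\frac{12}\kappa\big(\sqrt c+\frac1{\kappa T}\big)$, some noiseless problem has $\mathcal E_T\ge1/3$.*

*Proof.* Feed the algorithm $g_t=t/T$. Then $m_t\ge\kappa g_t$, and $|r_t|\le1/(\kappa T)$ by (1). Lemma A.1(e) gives

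$$
\delta_t\ge12g_t\ge4(g_t+g_{t+1}).
$$

So the intervals $[\theta_t-4g_t,\theta_t+4g_t]$ have disjoint interiors. The function $\phi(x)=x(1-|x|/4)_+^2$ has a 1-Lipschitz derivative, with $\phi(0)=0$, $\phi'(0)=1$ and $|\phi|\le1$. Hence

$$
f(x)=\sum_{t=1}^Tg_t^2\,\phi\big((x-\theta_t)/g_t\big)
$$

is admissible and satisfies $f'(\theta_t)=g_t$. Thus $\mathcal E_T=T^{-1}\sum_t(t/T)^2\ge1/3$. ∎

**Lemma F.2.** *For every $\alpha$, some problem has $\mathcal E_T\gtrsim\min\{1,1/(\alpha T)\}$.*

*Proof.* Let $\mu^2=\min\{1/2,\beta/(256\alpha T)\}$, and let $I_t$ be independent Bernoulli variables with mean $\mu^2$. The noise $\zeta_t=I_t/\mu-\mu$ is centered and has variance at most one.

First run the algorithm on a linear function of slope $\mu$, so that $g_t=I_t/\mu\ge0$. Let $U_t$ be the number of maximal runs of ones in $I_1,\dots,I_t$. With $g_0=e_0=0$ we have $g_j-g_{j-1}=e_j-\beta e_{j-1}$. Hence $U_t/\mu^2\le4|e|_t^2$, and Lemma A.1(e) gives $s_t\ge\gamma\beta^2U_t/(16\mu^2)$. By Lemma A.1(a), the total movement is

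$$
\sum_t\frac{m_t}{h_t}\le2\sum_t\frac{g_t}{h_t}\le\frac{8\alpha\sqrt{T+1}}\beta J,\qquad J=\sum_{t:\,I_t=1}U_t^{-1/2}.
$$

The first elements of runs contribute at most $2\sqrt{U_T}$ to $J$. The other elements contribute at most $\mu^2\mathbb EJ$ in expectation. Since $\mathbb EU_T\le\mu^2T$, we get $\mathbb EJ\le4\mu\sqrt T$. The expected movement is therefore at most $64\alpha\mu T/\beta\le1/(4\mu)$. With probability at least $1/2$, all iterates stay in $[-1/(2\mu),0]$.

Now take $f'(x)=\min\{\mu,(x+\frac1{2\mu}+\mu)_+\}$. This function is admissible, with initial gap $(1+\mu^2)/2$. On the event above its iterates agree with those of the linear run. Hence $\mathcal E_T\ge\mu^2/4$. ∎

**Lemma F.3.** *If $\alpha\ge T^{-1/2}$ and $c\le1$, some problem has $\mathcal E_T\gtrsim T^{-1/2}$.*

*Proof.* Let $f(x)=x^2/2$. Independently at each step, let $\zeta_t=\pm\sqrt T$ with probability $1/(2T)$ each, and $\zeta_t=0$ otherwise. With probability at least $1/(6e)$, there is exactly one nonzero noise value, it is positive, and it occurs at a time $j\le T/2$.

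On this event, $\theta_l=0$ for $l\le j$ and $s_j\le2$. So $\theta_{j+1}=-y$, where $y=\kappa\sqrt T/h_j\ge\kappa/\sqrt2$. For $t>j$ we have $m_t\ge-\kappa\sum_{l\le t}\beta^{t-l}|\theta_l|$ and $h_t\ge h_j/2$. Therefore

$$
\theta_{t+1}\le-y+\frac2{h_j}\sum_{l\le t}|\theta_l|.
$$

Let $n=\lfloor\sqrt T\rfloor\le T/2$ and $S=\sum_{l=j+1}^{j+n}|\theta_l|$. Either $S\ge yh_j/4=\kappa\sqrt T/4$, or every term of $S$ is at least $y/2$. In both cases $S\gtrsim\sqrt T$. Thus $\sum_l\theta_l^2\ge S^2/n\gtrsim\sqrt T$ on this event, which proves the lemma. ∎

To finish, fix $\alpha$. If Lemma F.1 does not apply, then $\alpha T\lesssim T\sqrt c+1$, and Lemma F.2 gives a lower bound of order $\min\{1,1/(T\sqrt c)\}$. Separately, Lemma F.2 gives order $T^{-1/2}$ when $\alpha\le T^{-1/2}$, and Lemma F.3 gives it otherwise. Taking the larger of the two bounds proves Theorem 2.5. ∎
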